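# The trace ratio problem with one Cholesky factor: a cost bound independent of conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of maximizing $\mathrm{Tr}[V^TAV]/\mathrm{Tr}[V^TBV]$ over $n\times p$ matrices with $V^TCV=I$, where $A,B$ are positive semidefinite, $\operatorname{rank}B>n-p$, and $C$ is positive definite. Suppose that a Cholesky factor of $B$, or of a suitable approximation of $B$, is given. We show that, in exact arithmetic, a randomized algorithm reaches relative accuracy $\varepsilon$ with probability $1-\delta$ using $O(p\,\varepsilon^{-1/2}\log(n/\delta))$ matrix-vector products and triangular solves. No condition number or eigenvalue gap enters this bound. For fixed $\delta$ and small $\varepsilon$, it is optimal up to a constant once $n$ exceeds a polynomial in $p/\varepsilon$.

**Key words.** Trace ratio, Lanczos method, preconditioning, generalized eigenvalue problem, graph Laplacian.

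## 1. Introduction

In discriminant analysis and graph embedding, one often looks for a subspace on which one quadratic form is large and another is small. A natural formulation is

$$\rho_*=\max_{V\in\mathbb R^{n\times p},\ V^TCV=I}\ \frac{\mathrm{Tr}[V^TAV]}{\mathrm{Tr}[V^TBV]},\tag{1.1}$$

most often with $C=I$. Its usual substitute is the generalized eigenvalue problem

$$\max_{V\in\mathbb R^{n\times p},\ V^TBV=I}\ \mathrm{Tr}[V^TAV].\tag{1.2}$$

The substitute can be arbitrarily poor. Take $p=2$, $C=I$, $A=\mathrm{diag}(1,1,0)$ and $B=\mathrm{diag}(1,\kappa,1)$ with $\kappa\ge3$. Then $\rho_*=1/2$, whereas the subspace that solves (1.2) has ratio $2/(1+\kappa)$.

Ngo, Bellalij and Saad [14] reduced (1.1) to a scalar equation, localized its root, and solved it by Newton's method with an inner Lanczos iteration. They argued that this is typically cheaper than solving (1.2), but gave no bound on the total work.

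Ill-conditioned problems are the difficult case for this comparison. Once $B=LL^T$ has been factored, (1.2) is a standard eigenvalue problem. Block Lanczos solves it to relative accuracy $\varepsilon$ with $O(p\,\varepsilon^{-1/2}\log n)$ products and solves, whatever the conditioning of $B$ [13]. In (1.1), the same change of variables only moves the ill-conditioning into the constraint matrix $L^{-1}CL^{-T}$.

We show that the factor nevertheless removes the effect of conditioning. *For positive semidefinite $A$ and positive definite $B$ and $C$, given a Cholesky factor of $B$, problem (1.1) can be solved to relative accuracy $\varepsilon$ with $O(p\,\varepsilon^{-1/2}\log n)$ products and solves, the same order as (1.2).* The algorithm is randomized and is analyzed in exact arithmetic. It needs no spectral information and never solves a system with $C$ or with $A-\rho B$. The precise statement is Theorem 5.4, which also covers approximate factors and singular $B$ of rank greater than $n-p$. Along the way we sharpen the localization interval of [14] to an exact minimax formula.

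We write $\mathcal U_k$ for the set of $n\times k$ matrices with $V^TCV=I$, and put $a(V)=\mathrm{Tr}[V^TAV]$, $b(V)=\mathrm{Tr}[V^TBV]$ and $r(V)=a(V)/b(V)$. The $k$th largest eigenvalue of a pencil is $\lambda_k(X,Y)$, the semidefinite order is $\preceq$, and $t_+=\max(t,0)$. All constants in $O(\cdot)$ are absolute, and $0<\varepsilon,\delta\le1/2$.

## 2. Preliminaries

We assume throughout that

$$A\succeq0,\quad A\ne0,\quad B\succeq0,\quad C\succ0,\quad 1\le p<n,\quad \operatorname{rank}B>n-p.\tag{2.1}$$

Let $\beta_1\le\dots\le\beta_n$ be the eigenvalues of $(B,C)$. By Ky Fan's principle,

$$s:=\beta_1+\dots+\beta_p=\min_{V\in\mathcal U_p}b(V)>0 .$$

We put $\sigma=s/p$. We also fix a maximizer $V_*$ of (1.1) and put $b_*=b(V_*)\ge s$.

Two consequences of the Courant–Fischer theorem will be used for symmetric $X$. First, every subspace of codimension $k-1$ contains a vector $x\neq0$ with $x^TXx\ge\lambda_k(X,C)\,x^TCx$. Second, for $V\in\mathcal U_p$, the $k$th largest eigenvalue of $V^TXV$ is at most $\lambda_k(X,C)$.

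Following [14], define

$$G(\rho)=A-\rho B,\qquad \mu_k(\rho)=\lambda_k(G(\rho),C),\qquad f(\rho)=\sum_{k=1}^p\mu_k(\rho)=\max_{V\in\mathcal U_p}\,[a(V)-\rho\, b(V)].$$

The optimum $\rho_*$ is the only root of $f$. It has been computed by bisection [7] and by Newton's method [14, 16]. Zhang, Liao and Ng proved that the latter converges linearly, with a factor that depends on the conditioning of $B$, and locally quadratically under a gap assumption [17]. They later proved superlinear convergence without a gap [18]; see also [2]. These results count exact eigenvalue problems. Inexact inner iterations are studied in [9], and a Davidson method with monotone ratios and subspace error bounds is given in [4]. We know of no earlier bound on the total number of products and solves that is independent of conditioning, apart from the $O(n)$ needed to assemble the matrices.

**Cost model.** We are given a nonsingular $L$ such that $M=LL^T$ satisfies

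$$B\preceq M\preceq2(B+\sigma C).\tag{2.2}$$

A Cholesky factor of $B$ qualifies when $B\succ0$. So does a factor of $B+\xi C$ for any $0<\xi\le2\sigma$. The algorithm is not given $\sigma$.

An *operation* is the product of a vector with $A$, $B$, $C$, $L^{-1}$ or $L^{-T}$. Small dense and tridiagonal eigenvalue problems are regarded as solved exactly, at their usual cubic and quadratic costs. Some access beyond products with $A,B,C$ is necessary. Indeed, for $p=1$ and $A=C=I$ we have $1/\rho_*=\beta_1$, and finding $\beta_1$ from products with $B$, with small constant relative error and failure probability, takes $\Omega(n)$ products [3].

We need a form of the gap-free Lanczos estimate of Kuczyński and Woźniakowski [10]. It requires no upper bound on the spectrum.

**Lemma 2.1.** *Let $H$ be symmetric of order at most $n$, with $H\succeq-\omega I$ and $\lambda_{\max}(H)\ge0$. Let $0<\eta\le\omega$. After $m=O(\sqrt{\omega/\eta}\,\log(n/\delta))$ Lanczos steps from a standard Gaussian vector $g$, the largest Ritz value is at least $-\eta$ with probability at least $1-\delta$.*

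*Proof.* Write the Chebyshev polynomial of degree $2m-1$ as $T_{2m-1}(\zeta)=\zeta\,\pi(\zeta^2)$. Put $\varphi(x)=\pi(-(x+\eta)/\omega)$, which has degree $m-1$. With $\zeta^2=-(x+\eta)/\omega$,

$$\psi(x):=\varphi(x)^2\,\frac{x+\eta}{\omega}=-T_{2m-1}(\zeta)^2 .$$

Thus $\psi\ge-1$ on $[-\omega,-\eta]$, and $\psi(x)=\sinh^2\big((2m-1)\operatorname{arsinh}\sqrt{(x+\eta)/\omega}\big)$ for $x\ge-\eta$. Let $g_1$ be the component of $g$ along a top eigenvector. The Krylov vector $y=\varphi(H)g$ satisfies

$$\omega^{-1}y^T(H+\eta I)y\ \ge\ g_1^2\sinh^2\big((2m-1)\operatorname{arsinh}\sqrt{\eta/\omega}\big)-\|g\|^2 .$$

With probability at least $1-\delta$, we have $|g_1|\ge\delta/2$ and $\|g\|^2\le2n/\delta$. The right side is then positive for $m$ of the stated size. □

## 3. Conversion to $p$ scalar thresholds

The spectrum of $G(\rho)$ can be arbitrarily wide. However, at the root and to its right, the $p$ eigenvalues that make up $f$ are controlled by the smallest eigenvalues of $(B,C)$.

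**Lemma 3.1.**

1. *Each $\mu_k$ is nonincreasing. Moreover, $f(\rho_*)=0$ and $f(\rho)<0$ for $\rho>\rho_*$.*
2. *$f(\rho)\ge b_*(\rho_*-\rho)$ for every $\rho$.*
3. *$\sum_{k\le p}\mu_k(\rho)_+\le\rho s$ for every $\rho\ge\rho_*$.*

*Proof.* Monotonicity follows from $B\succeq0$. The rest of (1), and (2), follow from $a(V)-\rho b(V)=b(V)(r(V)-\rho)$. Since $A\succeq0$, we have $\mu_k(\rho)\ge-\rho\beta_k$ for $\rho\geq0$. So the negative terms of $f(\rho)$ have total magnitude at most $\rho s$. When $f(\rho)\le0$, the same holds for the positive terms. □

For $B\succ0$, it is shown in [14] that $\lambda_p(A,B)\le\rho_*\le\lambda_1(A,B)$. This is the case $t=0$ of the next result.

**Proposition 3.2.** *If $B\succ0$, then*

$$\rho_*=\max_{t_1+\dots+t_p=0}\ \min_{k\le p}\lambda_k(A-t_kC,B)=\min_{t_1+\dots+t_p=0}\ \max_{k\le p}\lambda_k(A-t_kC,B).$$

*Both extrema are attained at $t_k=\mu_k(\rho_*)$, and these shifts satisfy $\sum_k|t_k|\le2\rho_*s$.*

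*Proof.* By Sylvester's law of inertia, $\lambda_k(A-t_kC,B)-\rho_*$ and $\mu_k(\rho_*)-t_k$ both have the sign of the $k$th eigenvalue of $A-\rho_*B-t_kC$. If $\sum t_k=0$, the numbers $\mu_k(\rho_*)-t_k$ sum to zero. Hence at least one is nonpositive and at least one is nonnegative. They all vanish at the stated shifts. The last claim follows from Lemma 3.1(3). □

This exchange of spectral parameters is familiar from the Birman–Schwinger principle. It suggests comparing each $\mu_k(\rho)$ with a threshold. Such a comparison is a question about inertia, so it may be decided after any convenient congruence. The relevant thresholds have average size $O(\rho_*\sigma)$, and the convenient congruence is one that nearly reduces $B+\sigma C$ to the identity.

## 4. Regularization of the factor

The matrix $M$ may be much smaller than $B+\sigma C$ in a few directions. One run of inverse subspace iteration finds these directions, estimates $\sigma$, and supplies a starting guess. The argument follows the usual analysis of randomized subspace iteration [8]. Low-rank corrections of a related kind are used as preconditioners in [5].

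**Lemma 4.1.** *Assume (2.1) and (2.2). With $O(p\log(n/\delta))$ operations one can compute $Q\in\mathcal U_p$ such that, with probability at least $1-\delta$,*

$$b(Q)\le12s,\qquad C-CQQ^TC\preceq(2/\sigma)M .$$

*Proof.* Let $\Omega$ be an $n\times p$ standard Gaussian matrix, and let $Q$ be a $C$-orthonormal basis of

$$\mathcal X=\operatorname{range}\big(L^{-T}(L^{-1}CL^{-T})^q\,\Omega\big).$$

For the analysis, a congruence allows us to assume $M=I$ and $C=\mathrm{diag}(c_1,\dots,c_n)$ with $c_1\ge\dots\ge c_n$, while $\Omega$ remains Gaussian. By (2.2),

$$\beta_k\le1/c_k\le2(\beta_k+\sigma).$$

Split $\Omega$ into its first $p$ rows $\Omega_1$ and the remaining rows $\Omega_2$, and put $F=\Omega_2\Omega_1^{-1}$. Then $\mathcal X$ is the range of $C^q\binom IF$. The norm of each row of $\Omega_1^{-1}$ is the reciprocal of the distance from a column of $\Omega_1$ to the span of the others. This distance is distributed as $|N(0,1)|$. Hence $\|\Omega_1^{-1}\|_F^2\le4p^3/\delta^2$ and $\|\Omega_2\|_F^2\le2np/\delta$ with probability at least $1-\delta$. On this event, a suitable $q=O(\log(n/\delta))$ gives $1+\|F\|_2^2\le4^q$.

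Fix $k\le p$. Consider $x=C^q\binom u{Fu}$, where $u\in\mathbb R^p$ is supported on the first $k$ coordinates. Then $x^TCx\ge c_k^{2q+1}\|u\|^2$. Separating the coordinates with $c_i\ge c_k/2$ from the others gives

$$\|x\|^2\le\frac2{c_k}\,x^TCx+\Big(\frac{c_k}2\Big)^{2q}\|F\|_2^2\|u\|^2\le\frac3{c_k}\,x^TCx .$$

These vectors form a $k$-dimensional subspace of $\mathcal X$, so the $k$th smallest eigenvalue of $Q^TMQ$ is at most $3/c_k$. Therefore $b(Q)\le\mathrm{Tr}[Q^TMQ]\le6(s+p\sigma)=12s$.

Next let $x\perp\mathcal X$, and write $C^qx=\binom{y_1}{y_2}$. Then $y_1=-F^Ty_2$, so

$$\|C^qx\|^2\le(1+\|F\|_2^2)\,c_{p+1}^{2q}\|x\|^2\le(2c_{p+1})^{2q}\|x\|^2 .$$

Jensen's inequality gives $x^TCx\le2c_{p+1}\|x\|^2$. For any $v$, we have

$$v^T(C-CQQ^TC)v=\min_{y\in\mathcal X}(v-y)^TC(v-y)\le2c_{p+1}\|v\|^2,$$

where the inequality comes from taking $y$ to be the orthogonal projection of $v$ on $\mathcal X$. Finally, $1/c_{p+1}\ge\beta_{p+1}\ge\sigma$. □

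Now define

$$\tau=b(Q)/p,\qquad K=25M+\tau\,CQQ^TC .$$

On the event of the lemma, $\sigma\le\tau\le12\sigma$ and $\tau C\preceq24M+\tau CQQ^TC$. Together with (2.2) and $CQQ^TC\preceq C$, this gives

$$B+\tau C\preceq K\preceq51(B+\tau C).\tag{4.1}$$

No second factorization is required. With $E=L^{-1}CQ$, the matrix

$$Z=L^{-T}(25I+\tau EE^T)^{-1/2}$$

satisfies $Z^TKZ=I$. After a thin SVD of $E$, a product with $Z$ or $Z^T$ costs one operation and $O(np)$ flops.

## 5. Solution of the scalar problem

In Sections 5.1 and 5.2 we use only (2.1) and the following data. We know numbers $\tau>0$ and $\chi\ge1$, and a matrix $V_0\in\mathcal U_p$. We can apply $Z$ and $Z^T$ at the cost just stated, where $Z^TKZ=I$ and

$$b(V_0)\le p\tau\le12s,\qquad B+\tau C\preceq K\preceq\chi(B+\tau C).\tag{5.1}$$

Section 4 provides such data with $V_0=Q$ and $\chi=51$. Larger values of $\chi$ will occur for the auxiliary problems of Section 5.3. Note that (5.1) implies $s\le p\tau$ and

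$$\mathrm{Tr}[W^TKW]\le13\chi\,b(W)\qquad\text{for all }W\in\mathcal U_p.\tag{5.2}$$

### 5.1. A sweep through the thresholds

We build the columns of a trial matrix one at a time. Deflation of this type is analyzed without gaps in [1], and Krylov spaces of a preconditioned shifted matrix are used in [6, 12]. Here the error in each column is measured by $K$. By (5.2), the sum of these errors amounts to a small change in $\rho$.

Fix $0<\rho\le z$ and $0<\eta\le z$. Suppose that $C$-orthonormal vectors $v_1,\dots,v_{k-1}$ have been chosen. A *test at level $t$* is a Lanczos run, from a fresh Gaussian vector, on the compression $H$ of $Z^T(G(\rho)-tC)Z$ to the orthogonal complement of $Z^TCv_1,\dots,Z^TCv_{k-1}$. By (5.1),

$$G(\rho)-tC\succeq-\rho B-t_+C\succeq-\omega K,\qquad \omega=z+t_+/\tau .$$

We use the number of steps that Lemma 2.1 prescribes for this $\omega$. Each step costs $O(1)$ operations and $O(np)$ flops.

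The test *succeeds* if the largest Ritz value is at least $-\eta$. In that case, multiplying the Ritz vector by $Z$ and normalizing gives a vector $v$ with

$$v^TCv=1,\qquad v^TCv_i=0\ \ (i<k),\qquad v^TG(\rho)v\ge t-\eta\,v^TKv .\tag{5.3}$$

If $t\le\mu_k(\rho)$, then $\lambda_{\max}(H)\ge0$ by the Courant–Fischer theorem, *whatever the earlier vectors are*. The test then succeeds, except with the probability allowed in Lemma 2.1.

A separate bisection for each threshold would cost an extra logarithm. To avoid it, we start from known lower bounds and let the $p$ searches share one budget. Call $\theta\in\mathbb R^p$ a *floor at $z$* if $\theta_k\le\mu_k(z)$ for all $k$, and call $D=-\sum_k\theta_k$ its *deficit*. A floor at $z$ is also a floor at every smaller point, and $D>0$ if $z>\rho_*$. For any $V\in\mathcal U_p$, the decreasingly ordered eigenvalues of $V^TG(z)V$ form a floor at $z$ with deficit $zb(V)-a(V)$.

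**Algorithm 5.1.** *Sweep$(\theta,z,\rho,\Delta)$*

1. Set $h=D/(200p)$, $\eta=\Delta/(13\chi)$ and $J=200p$.
2. For $k=1,\dots,p$, do steps 3–5.
3. Test the levels $\theta_k+jh$ for $j=0,1,2,4,\dots$, with $j$ capped at $J$, until a test fails or the test with $j=J$ succeeds. Abort if the test with $j=0$ fails.
4. If a test failed, bisect between the last successful index and the failed one until they are consecutive.
5. Let $j_k$ be the last successful index and $v_k$ its vector. Set $J:=J-j_k$.
6. Return $W=[v_1,\dots,v_p]$.

**Lemma 5.1.** *Assume (2.1) and (5.1). Let $\theta$ be a floor at $z>\rho_*$ with deficit $D$, and let $0<\rho\le z$ and $0<\Delta\le z$. With*

$$O\Big(\sqrt{\chi p\,(pz+D/\tau)/\Delta}\ \log(n/\delta)\Big)$$

*operations, and with probability at least $1-\delta$, the sweep returns $W\in\mathcal U_p$ such that*

$$a(W)-(\rho-\Delta)\,b(W)\ \ge\ \min\{0,\ f(\rho)-D/200\}.\tag{5.4}$$

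*Proof.* Column $k$ takes $O(\log(2+j_k))$ tests, all with index at most $2j_k+1$. Since $\sum j_k\le200p$, there are at most $cp$ tests for an absolute constant $c$. Give each test failure probability $\delta/(cp)$. Then, with probability at least $1-\delta$, every test for column $k$ at a level $t\le\mu_k(\rho)$ succeeds, for all $k$. We work on this event. Since $\theta_k\le\mu_k(z)\le\mu_k(\rho)$, the sweep does not abort.

Put $t_k=\theta_k+j_kh$. If the budget $J$ is exhausted, then $\sum t_k=-D+200ph=0$. Otherwise the test at $t_k+h$ failed for every $k$. In that case $t_k+h>\mu_k(\rho)$ for every $k$, and so $\sum t_k>f(\rho)-D/200$. In both cases, (5.3) and (5.2) give

$$a(W)-\rho\,b(W)\ge\sum_kt_k-\eta\,\mathrm{Tr}[W^TKW]\ge\sum_kt_k-\Delta\,b(W),$$

which proves (5.4).

Every test for column $k$ has $\omega\le\omega_k:=z+\big((\theta_k)_++(2j_k+1)h\big)/\tau$. By Lemma 3.1(3), $\sum(\theta_k)_+\le zs\le zp\tau$. Hence $\sum\omega_k\le2pz+3D/\tau$. Also $\sum\log^2(2+j_k)=O(\sum(1+j_k))=O(p)$. The Cauchy–Schwarz inequality yields

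$$\sum_k\log(2+j_k)\sqrt{\omega_k/\eta}=O\Big(\sqrt{p\,(pz+D/\tau)/\eta}\Big).$$

Multiplying by $O(\log(n/\delta))$ gives the operation count. □

### 5.2. Shrinking an interval that contains the root

We maintain an interval $[\ell,\ell+w]$ containing $\rho_*$, and a floor at the point $z=\ell+2w$. Each pass uses one sweep to shorten the interval and a second one to improve the floor.

**Algorithm 5.2.** *Threshold iteration for the trace ratio*

1. Input $\ell_0>0$. Set $\ell=\ell_0$, $w=101\ell_0$ and $z=\ell+2w$. Let $\theta$ be the ordered eigenvalues of $V_0^TG(z)V_0$.
2. While $w>\varepsilon\ell_0/2$, do steps 3–5.
3. Compute $W=\text{Sweep}(\theta,z,\ell+w/2,w/4)$. Set $\ell'=\ell+w/4$ if $r(W)\ge\ell+w/4$, and $\ell'=\ell$ otherwise.
4. Set $w'=3w/4$ and $z'=\ell'+2w'$. Compute $W'=\text{Sweep}(\theta,z,z'+w/4,w/4)$.
5. Replace $\theta$ by the ordered eigenvalues of $W'^TG(z')W'$ if this lowers the deficit. Set $(\ell,w,z):=(\ell',w',z')$.
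6. Return $V=\text{Sweep}(\theta,z,\ell-w/8,w/4)$.

**Proposition 5.2.** *Assume (2.1), (5.1) and $\ell_0\le\rho_*\le102\,\ell_0$. With probability at least $1-\delta$, Algorithm 5.2 uses $O(p\sqrt{\chi/\varepsilon}\,\log(n/\delta))$ operations and returns $V\in\mathcal U_p$ with $r(V)\ge(1-\varepsilon)\rho_*$.*

*Proof.* Put $z_0=203\ell_0$, and suppose that every sweep with valid input satisfies (5.4). We claim that whenever step 2 is reached, $\theta$ is a floor at $z$ and

$$\ell\le\rho_*\le\ell+w,\qquad z\le z_0,\qquad D\le z_0p\tau,\qquad D\le25\,b_*w .\tag{5.5}$$

Initially,

$$D\le z_0b(V_0)\le z_0p\tau\le2436\,\ell_0b_*\le25\,b_*w,$$

so (5.5) holds. Suppose that it holds at the start of a pass. Then $D/200\le b_*w/8$.

In step 3, if $r(W)\ge\ell+w/4$, then $\rho_*\in[\ell+w/4,\ell+w]$. Otherwise the left side of (5.4) is negative for $\rho=\ell+w/2$. Lemma 3.1(2) then gives

$$b_*(\rho_*-\rho)\le f(\rho)<b_*w/8,$$

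so $\rho_*<\ell+5w/8$. In both cases $\rho_*\in[\ell',\ell'+w']$.

In step 4, the point $\rho=z'+w/4$ satisfies $\rho\le z$, so the input of the sweep is valid. Also $\rho-\rho_*\le2w'+w/4=7w/4$. By (5.4) and Lemma 3.1(2), the floor at $z'$ obtained from $W'$ has deficit

$$z'b(W')-a(W')\le\tfrac74b_*w+\tfrac18b_*w\le25\,b_*w'.$$

The old $\theta$ is also a floor at $z'$, and step 5 keeps the smaller deficit. This proves (5.5).

In step 6 we have $\rho=\ell-w/8>0$ and $f(\rho)\ge b_*w/8\ge D/200$. By (5.4),

$$r(V)\ge\ell-\tfrac38w\ge\rho_*-\tfrac{11}8w\ge(1-\varepsilon)\rho_* .$$

It remains to count operations. The final width exceeds $3\varepsilon\ell_0/8$. Number the passes backwards by $i=1,2,\dots$, with $i=0$ for step 6, and give each sweep of index $i$ failure probability $2^{-i-2}\delta$. These probabilities sum to at most $\delta$. By (5.5) and Lemma 5.1, the total cost is of the order of

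$$p\sqrt{\chi/\varepsilon}\ \sum_{i\ge0}(3/4)^{i/2}\big(i+\log(n/\delta)\big)=O\big(p\sqrt{\chi/\varepsilon}\,\log(n/\delta)\big).$$

This also covers the $O(p)$ operations per pass that form the projected matrices. □

### 5.3. Localization of the optimum

We still need $\ell_0$. The interval $[\lambda_p(A,B),\lambda_1(A,B)]$ will not do, since the ratio of its endpoints is $\kappa$ in the example of Section 1. Instead we solve a chain of smaller problems whose costs form geometric series.

**Proposition 5.3.** *Assume (2.1) and (2.2), and suppose that the construction of Section 4 has succeeded. With probability at least $1-\delta$, a further $O(p\log(n/\delta))$ operations yield a number $\ell_0$ with $\ell_0\le\rho_*\le26\,\ell_0$.*

*Proof.* For $1\le k\le j\le p$, define

$$R_{k,j}=\max_{V\in\mathcal U_k}\frac{a(V)}{b(V)+j\tau}.$$

This is a trace ratio problem with $k$ columns and denominator matrix $B'=B+(j\tau/k)C$. Its smallest denominator $s'$ is at least $j\tau$. Let $V_0'$ consist of the $k$ columns $v$ of $Q$ with the smallest values of $v^TBv$, so that $b(V_0')\le k\tau$. Put $\tau'=2j\tau/k$ and $K'=3(j/k)K$. Then, using (4.1),

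$$\mathrm{Tr}[V_0'^TB'V_0']\le k\tau'\le2s',\qquad B'+\tau'C\preceq K'\preceq153\,(j/k)(B'+\tau'C).$$

Thus (5.1) holds with $\chi=153j/k$. Given a lower bound on $R_{k,j}$ that is within a factor $102$, Proposition 5.2 with $\varepsilon=1/2$ produces a number in $[R_{k,j}/2,R_{k,j}]$. Its cost is $O(\sqrt{jk}\,\log(n/\delta))$ operations.

Let $k_i=\min(2^i,p)$. We visit the pairs $(k,j)$ in the order

$$(1,k_0),(1,k_1),\dots,(1,p),\ (k_1,p),(k_2,p),\dots,(p,p).$$

We claim that consecutive optima differ by a factor of at most $2$. This is clear in the first part of the chain. For the second part, let $k<k'\le\min(2k,p)$.

The columns of any $V\in\mathcal U_{k'}$ are covered by two submatrices $V_1,V_2\in\mathcal U_k$. Therefore

$$a(V)\le a(V_1)+a(V_2)\le2R_{k,p}\,(b(V)+p\tau),$$

and $R_{k',p}\le2R_{k,p}$. Conversely, by the Courant–Fischer theorem, any $V\in\mathcal U_k$ can be extended to an element of $\mathcal U_{k'}$ by successive columns with $v_i^TBv_i\le\beta_i$, for $k<i\le k'$. The extension does not decrease $a$, and it increases $b$ by at most $s\le p\tau$. Hence $R_{k',p}\ge R_{k,p}/2$, and the claim follows.

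So if $\widehat R$ is the number computed for one pair, the next optimum lies in $[\widehat R/2,4\widehat R]$. To start the chain, let $\lambda=\lambda_1(A,K)$. By (4.1), $\lambda\le R_{1,1}\le51\lambda$. Krylov spaces are invariant under shifts, so we may apply Lemma 2.1 to $Z^TAZ-\lambda I$ with $\omega=\lambda$ and $\eta=\lambda/2$. It shows that $O(\log(n/\delta))$ Lanczos steps on $Z^TAZ$ give a Ritz value $\widehat\lambda\in[\lambda/2,\lambda]$. Then $\widehat\lambda\le R_{1,1}\le102\,\widehat\lambda$.

At the end of the chain, $p\tau\le12s$ gives $R_{p,p}\le\rho_*\le13R_{p,p}$. The last computed number can therefore serve as $\ell_0$. Dividing $\delta$ among the $O(\log 2p)$ calls does not change the order of $\log(n/\delta)$. Finally, $\sum_i(\sqrt{k_i}+\sqrt{pk_i})=O(p)$, where $0\le i\le\lceil\log_2p\rceil$. □

### 5.4. The total cost

Combining the three stages gives the main result.

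**Theorem 5.4.** *Let $A,B,C$ satisfy (2.1), and let a factor $L$ satisfying (2.2) be given. For $0<\varepsilon,\delta\le1/2$, a randomized algorithm in exact arithmetic returns, with probability at least $1-\delta$, an $n\times p$ matrix $V$ such that*

$$V^TCV=I,\qquad \frac{\mathrm{Tr}[V^TAV]}{\mathrm{Tr}[V^TBV]}\ge(1-\varepsilon)\rho_* .$$

*It uses*

$$O\Big(\frac p{\sqrt\varepsilon}\log\frac n\delta\Big)$$

*products of a vector with $A$, $B$, $C$, $L^{-1}$ or $L^{-T}$, and $O(np)$ times as many further flops. The implied constants are absolute.*

*Proof.* Carry out the construction of Section 4, then that of Proposition 5.3, and then Algorithm 5.2 with $V_0=Q$ and $\chi=51$. Give each stage failure probability $\delta/3$. Halt if the stated budget is exceeded or a step is undefined, which can happen only after a failure.

A Lanczos step, including its projections and its share of the tridiagonal eigenvalue problem, takes $O(np)$ flops. The remaining dense computations take $O(np^2)$ flops in Section 4, and $O(npk)$ flops for each sweep with $k$ columns. Such a sweep performs at least $k$ operations, so the flop count follows. □

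## 6. Optimality and applications

### 6.1. Relation to the generalized eigenvalue problem

When $B=C=I$, problems (1.1) and (1.2) have the same solutions. A known lower bound for eigenspace computation therefore applies to both.

We use the following theorem of Simchowitz, El Alaoui and Recht [15, Main Theorem and Section 2]. Let $0<g\le1/2$, and let $n$ exceed a fixed polynomial in $p$ and $1/g$. There is a random symmetric matrix $Y$ with this property: an algorithm that makes at most $c_1p\,g^{-1/2}\log n$ adaptive products with $Y$ finds a matrix $V$ with $p$ orthonormal columns and

$$\mathrm{Tr}[V^T|Y|V]\ge(1-g/12)\sum_{k\le p}\lambda_k(|Y|)\tag{6.1}$$

with probability at most $\exp(-n^{c_2})$. Here $|Y|=(Y^2)^{1/2}$, and $c_1,c_2>0$ are absolute. The matrix $Y$ is a normalized Gaussian orthogonal ensemble matrix $Y_0$ plus a positive semidefinite term of rank $p$. It is conditioned on an event of probability at least $1/2$, on which $\|Y_0\|_2\le\lambda_p(Y)\le\lambda_1(Y)\le6$.

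**Corollary 6.1.** *Let $\varepsilon\le1/192$, and let $n$ exceed a fixed polynomial in $p/\varepsilon$. Suppose that $B\succ0$ is given with its Cholesky factor. For each of (1.1) and (1.2), the worst-case number of operations needed to reach relative accuracy $\varepsilon$ with probability $2/3$ is $\Theta(p\,\varepsilon^{-1/2}\log n)$.*

*Proof.* Theorem 5.4 gives both upper bounds, since (1.2) is the case $C=B$ up to a factor $p$ in the objective.

For the lower bound, take $B=C=L=I$, $g=96\varepsilon$ and $A=Y+7I$. Since $\lambda_n(Y)\ge-\|Y_0\|_2\ge-\lambda_p(Y)$, the matrix $A$ is positive definite, and $Y$ and $|Y|$ have the same $p$ largest eigenvalues. Let $\bar\lambda$ be their mean. As $\|Y_0\|_2\to2$ in probability, we have $\bar\lambda\ge1$ with probability tending to one. In that case, $r(V)\ge(1-\varepsilon)(7+\bar\lambda)$ implies

$$\mathrm{Tr}[V^T|Y|V]\ge\mathrm{Tr}[V^TYV]\ge(1-8\varepsilon)\,p\bar\lambda,$$

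which is (6.1). □

### 6.2. Rough preconditioners

An incomplete factorization may miss (2.2) by a large factor. This does not change the number of products with $A$ and $C$.

**Corollary 6.2.** *Assume (2.1), and replace (2.2) by $B\preceq LL^T\preceq\gamma(B+\sigma C)$ for a known $\gamma\ge1$. The accuracy and success probability of Theorem 5.4 are attained with $O(p\,\varepsilon^{-1/2}\log(n/\delta))$ products with $A$ and $C$, and $O(\sqrt\gamma)$ times as many with $B$, $L^{-1}$ and $L^{-T}$.*

*Proof.* Put $X=L^{-1}BL^{-T}+I/(2\gamma)$. Its spectrum lies in $[1/(2\gamma),2]$, and

$$B\preceq LXL^T\preceq\tfrac32(B+\sigma C).$$

By Jackson's theorem, $|y|$ is approximated on $[-\sqrt2,\sqrt2]$ within $O(1/d)$ by an even polynomial of degree $2d$. Subtracting its constant term gives a polynomial $\varphi$ of degree less than $d$ with $|\sqrt x-x\varphi(x)|=O(1/d)$ on $[0,2]$. For a suitable $d=O(\sqrt\gamma)$, it follows that $|1-\sqrt x\,\varphi(x)|\le1/15$ on $[1/(2\gamma),2]$.

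After multiplying $\varphi$ by $15/16$, we have $X\preceq\varphi(X)^{-2}\preceq\frac43X$. Hence $L'=L\varphi(X)^{-1}$ satisfies (2.2). A product with $L'^{-1}=\varphi(X)L^{-1}$, or with its transpose, takes $O(\sqrt\gamma)$ products with $B$, $L^{-1}$ and $L^{-T}$. □

### 6.3. Graph Laplacians

For a graph Laplacian the factor itself is cheap, so we can bound the whole running time. For fixed $p$ and $\varepsilon$, it is nearly linear in the size of the input.

**Corollary 6.3.** *Let $B$ be the Laplacian of a connected graph with $n$ vertices and arbitrary positive weights. Let $A\succeq0$ be nonzero, $C=I$ and $2\le p<n$. Suppose that $A$ and $B$ have at most $\nu$ nonzero entries. Then (1.1) can be solved to relative accuracy $\varepsilon$, with probability at least $1-1/n$, in an expected*

$$O\big(p\,\varepsilon^{-1/2}(\nu\log^3n+np)\log n\big)$$

*exact arithmetic steps, including the factorization.*

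*Proof.* We use the algorithm of Kyng and Sachdeva [11, Theorem 3.1] with tolerance $1/3$, and rescale its output by $3/2$. It takes expected time $O(\nu\log^3n)$ and produces a factorization with that expected number of nonzeros. With probability at least $1-2/n^3$, and after a reordering of the vertices,

$$B\preceq L_0D_0L_0^T\preceq2B,$$

where $L_0$ is unit lower triangular and $D_0$ is diagonal. The null space of this product is spanned by the vector of ones, so only the last pivot is zero.

Let $w_{\min}$ be the smallest edge weight. A unit vector orthogonal to the vector of ones has two entries that differ by at least $n^{-1/2}$. The Cauchy–Schwarz inequality along a path joining them gives $\beta_2\ge w_{\min}/n^2$. Also $2\sigma\ge\beta_2$, because $p\ge2$.

Replace the last pivot by $w_{\min}/n^2$. This adds $(w_{\min}/n^2)e_ne_n^T\preceq2\sigma I$ to the product, so $L=L_0D_0^{1/2}$ now satisfies (2.2). Apply Theorem 5.4 with $\delta=1/(2n)$. □

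## 7. Conclusion

Given a factor of the denominator matrix, the trace ratio problem with a positive semidefinite numerator can be solved with a number of products and solves that depends on neither conditioning nor gaps. In the range of Corollary 6.1, it has the same worst-case cost as the generalized eigenvalue problem, up to a constant. Two facts account for this. The relevant eigenvalues of $A-\rho_*B$ are controlled by the smallest eigenvalues of $B$, and errors measured by the preconditioner can be absorbed into $\rho$.

The analysis is for exact arithmetic, and the constants have not been tuned. We have not tested the method numerically. Its cost grows like $\varepsilon^{-1/2}$, so when many digits are wanted, its natural role is to supply a starting point for Newton's method.
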